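# Strategyproof Regression with Private Features

Claude

*Autonomous unpublished manuscript*

## Abstract

When training data comes from the people a model will be applied to, they may lie to improve their own predictions. Strategyproof regression removes this incentive without payments. Its known guarantees assume that features are public and that only labels can be falsified, although features are often self-reported too. We determine what can be learned without this assumption.

Our Personalized-Budget Output Perturbation method (PB-OP) limits the sensitivity of each data point by an individual budget and then perturbs the intercept of the fitted model. It is truthful in expectation against arbitrary lies about both features and labels. For bounded linear regression with $d$ features and $n$ samples, its absolute or squared risk is $O(\sqrt{d\cdot\mathrm{OPT}}+d/n)$, without knowledge of the optimal risk $\mathrm{OPT}$. We prove that every truthful mechanism has worst-case risk $\Omega(\sqrt{\mathrm{OPT}}+1/n)$, which settles the rate in every fixed dimension. We also show that the best approximation ratio is $\Theta(n)$ for least squares and between $2-4/(d+3)$ and $2$ for the maximum error. No deterministic truthful mechanism has a finite ratio.

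## 1 Introduction

Regression models are often fitted to reports from parties who care about the outcome. A store manager who reports demand, for example, would like the resulting forecast to suit her own store. *Strategyproof regression* asks for learning algorithms under which no such agent gains by lying [Perote and Perote-Peña, 2004; Dekel et al., 2010; Chen et al., 2018]. Least absolute deviations regression has this property, and the optimal deterministic approximation to least squares was recently found by Huang et al. [2026].

However, these results require the learner to know every agent's features, and they can fail completely otherwise. Suppose three agents hold the point $(0,0)$, two hold $(0.1,-0.1)$, and one holds $(0.1,0.1)$. Least absolute deviations returns $f(x)=-x$. If the last agent reports $(1,1)$, it returns $f(x)=x$, which fits her true point exactly. By choosing her features, she has chosen her own weight in the regression. To our knowledge, it has remained open whether any truthful mechanism can learn accurately when such lies are possible.

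In this paper, we answer this question with a mechanism that has a parallel in personalized differential privacy. Acharya et al. [2024] build a separate sensitivity bound for each data point into a regression objective, and then perturb the output once to give every point its own guarantee. We use two analogous steps to give every point an incentive guarantee.

Our contributions are as follows:

- We introduce PB-OP in Section 3. In Section 3.1, we prove that it is truthful with private features, for convex and non-convex hypothesis classes.
- In Section 3.2, we prove that its risk for bounded linear regression is $O(\sqrt{d\cdot\mathrm{OPT}}+d/n)$. With a different choice of budgets, it is a $2$-approximation for the maximum error in every dimension.
- In Section 4, we prove lower bounds that match the dependence on $\mathrm{OPT}$ and $n$, and that match the factor $2$ as $d$ grows. We also show that randomization is necessary for a finite ratio. We do not determine whether the factor $\sqrt d$ is needed.

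## 2 Preliminaries and Related Work

**Strategyproof Regression.** Each of $n$ agents holds one point $(x_i,y_i)$. A mechanism $M$ maps the reported dataset to a random predictor $f$. Agent $i$ pays $|f(x_i)-y_i|$, evaluated at her *true* point.

**Definition 2.1** ($i$-deviation). A dataset $D'$ is an $i$-deviation from $D$ if it is obtained by replacing $(x_i,y_i)$ with any point $(x_i',y_i')$ of the data domain.

**Definition 2.2** (Truthfulness). $M$ is *truthful* if, for every $D$, every $i$, and every $i$-deviation $D'$,
$$\mathbb E_{f\sim M(D)}|f(x_i)-y_i|\le \mathbb E_{f\sim M(D')}|f(x_i)-y_i|.$$
It is *label-truthful* if this holds whenever $x_i'=x_i$.

Earlier guarantees concern lies about labels. Dekel et al. [2010] show that minimizing the absolute loss over a convex class is group strategyproof. Chen et al. [2018] extend this to weighted losses and study how well such mechanisms approximate least squares. Huang et al. [2026], the state of the art, choose the weights from the leverage scores of the public features. With $p$ parameters they obtain ratio $p+1$, which is optimal even among universally strategyproof randomized mechanisms. Yan and Chen [2020] call for a theory of regression under richer manipulations, with the hiding and replication of data in mind.

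Features are also manipulated in strategic classification [Hardt et al., 2016]. There, agents respond to a deployed model and are evaluated at their altered features. In our setting they manipulate the training.

**Personalized Sensitivity.** Cummings and Durfee [2020] pre-process a query so that its sensitivity can differ between individuals. Acharya et al. [2024] achieve this for ridge regression by re-weighting the loss. They combine it with output perturbation and find that it improves on sub-sampling. Our design is similar, but we truncate each point's loss where they multiply it by a weight. We make no privacy claim. Cummings et al. [2015] also use output perturbation in a truthful regression mechanism, with payments and public features.

**Facility Location.** Our perturbation step adapts the Equal Cost mechanism of Fotakis and Tzamos [2013]. To place facilities on a line, they cover all agents by shortest possible intervals of equal length, and randomize so that all agents have the same expected cost. Theorem 3.7 is essentially their argument carried over to regression. Covering every point lets a single outlier ruin the model. Our main algorithmic contribution is a truthful, data-dependent way of leaving points uncovered.

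Randomized lower bounds on the line go back to Procaccia and Tennenholtz [2009] and Feldman and Wilf [2013]. Feigenbaum et al. [2017] prove such bounds for shift- and scale-invariant mechanisms, and we use the same symmetries.

## 3 Algorithms and Guarantees for Regression with Private Features

**Our Setup.** Data points lie in $\mathcal X\times\mathcal Y$, where $\mathcal Y\subseteq\mathbb R$. We compete with a nonempty class $\mathcal G$ of functions $\mathcal X\to\mathbb R$. We assume that the prediction vectors of $\mathcal G$ on any finite list of features form a closed set, so the minima in our algorithm exist. The usual measurability conditions are assumed throughout.

Models have a free intercept: a mechanism outputs $g+c$ with $g\in\mathcal G$ and $c\in\mathbb R$. For $q\in[1,\infty)$, define
$$L_q(f,D)=\frac1n\sum_{i=1}^n|f(x_i)-y_i|^q,\qquad L_q(f,P)=\mathbb E_{(x,y)\sim P}|f(x)-y|^q,$$
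and let $L_\infty(f,D)=\max_i|f(x_i)-y_i|$. We write $\mathrm{OPT}_q$ for the infimum of $L_q$ over $\mathcal G$. A mechanism has *ratio* $\alpha$ for $L_q$ if $\mathbb E L_q(M(D),D)\le\alpha\,\mathrm{OPT}_q(D)$ for all $D$.

We consider two versions of linear regression, both with $d\ge1$:

- In the *bounded linear* setting, $\mathcal X=[0,1]^d$, $\mathcal Y=[-1,1]$, and $\mathcal G$ consists of the affine functions from $\mathcal X$ to $[-1,1]$.
- In the *unbounded linear* setting, $\mathcal X=\mathbb R^d$, $\mathcal Y=\mathbb R$, and $\mathcal G$ consists of all affine functions.

Our lower bounds allow the mechanism to output any affine function.

**Our Main Algorithm.** Suppose we fit $g$ and publish $g+\sigma R$, where $R\ge0$ and $\sigma$ is a uniform sign. An agent with residual $e$ pays
$$\mathbb E|e+\sigma R|=\max\{|e|,R\}.\tag{1}$$
An agent within distance $R$ of the fit therefore only wants $R$ to be small. If the mechanism minimizes $R$, their interests agree.

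To stop outliers from inflating $R$, we give agent $i$ a budget $\tau_i$. Writing $r_i(g)=|g(x_i)-y_i|$, we take $R$ to be the minimum of
$$\Phi_D(g)=\max_{1\le i\le n}\ \min\{\tau_i,\ r_i(g)\}.\tag{2}$$
The sensitivity of $R$ to agent $i$ is then at most $\tau_i$, whatever features she reports. An agent left uncovered could still want to move the fit. We arrange that at most one such agent has any influence, and we break ties in her favor.

> **Algorithm 1** Personalized-Budget Output Perturbation (PB-OP)
>
> **Inputs:** Reports $D$; budgets $\infty\ge\tau_1\ge\dots\ge\tau_n\ge0$.
> **Output:** Predictor $\hat f$.
>
> 1. Number the agents in a uniformly random order. Set $\tau_{n+1}=0$ and $r_{n+1}\equiv0$.
> 2. Let $\rho_0=0$ and $\rho_j=\min_{g\in\mathcal G}\max_{i\le j}r_i(g)$. Let $k$ be the first $j\le n$ with $\rho_j>\tau_j$, or $k=n+1$ if there is none. Set $R=\max\{\rho_{k-1},\tau_k\}$.
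> 3. Let $\bar g$ minimize $r_k$ over $\{g\in\mathcal G: r_i(g)\le R\text{ for all }i<k\}$. Break remaining ties without using reports after position $k$.
> 4. Draw $\sigma$ uniformly from $\{-1,1\}$ and return $\hat f=\bar g+\sigma R$.

**Remark 3.1** (How to compute $\bar g$). Since $\rho_j$ is non-decreasing and $\tau_j$ is non-increasing, $k$ can be found by binary search. For linear regression this takes $O(\log n)$ linear programs. Step 3 takes one more, followed by a quadratic program if ties are broken by the norm of the coefficients.

**Remark 3.2** (Models without an intercept). A nowhere-zero function $u$ can replace the intercept. Weight each residual by $1/|u(x_i)|$ and output $\bar g+\sigma Ru$. This is Algorithm 1 applied to labels $y/u(x)$ and the class $\mathcal G/u$. Each agent's cost is rescaled by a factor depending only on her true point, so truthfulness is preserved. The accuracy guarantees then concern the weighted residuals.

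### 3.1 Incentive Guarantees

The incentive guarantee needs neither convexity nor boundedness.

**Theorem 3.3.** *Algorithm 1 is truthful for every class $\mathcal G$ and every fixed choice of budgets. This holds even if the agents know their order before reporting.*

*Proof Sketch.* The function $\bar g$ minimizes (2), with value $R$. No lie brings an agent's cost below $R$, since it would produce a better minimizer of (2). Agents before position $k$ already pay exactly $R$, and agents after position $k$ have no influence. Agent $k$ can only reach fits that were available in Step 3, where she receives her favorite. Appendix A.1 contains the full proof. ∎

### 3.2 Accuracy Guarantees

Our risk bounds use the following normalization. They make no assumption on how labels depend on features.

**Assumption 3.4.** All labels, and all values of functions in $\mathcal G$, lie in $[-1,1]$.

**Theorem 3.5** (Accuracy of $\hat f$). *Suppose Assumption 3.4 holds and $\mathcal G$ is a compact convex subset of a $p$-dimensional space of functions. Fix $q\in[1,\infty)$. Run Algorithm 1 with*
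$$\tau_j=2(a/j)^{1/q},\qquad a=6p+7,$$
*breaking ties by the Euclidean norm of the coefficients in a fixed basis.*

*(i) For every dataset $D$, with $\varepsilon=\mathrm{OPT}_q(D)$,*
$$\mathbb E L_q(\hat f,D)\le 2^q\min\big\{n\varepsilon,\ 2^{1+q/2}\sqrt{a\varepsilon}\big\}.$$

*(ii) If the points are i.i.d. from $P$, with $\varepsilon=\mathrm{OPT}_q(P)$,*
$$\mathbb E L_q(\hat f,P)\le 2^{1+3q/2}\sqrt{a\varepsilon}+2^{2q-1}\frac{a}{n+1}.$$

*Proof.* See Appendix A.2. ∎

The bounded linear setting has $p=d+1$. The first term in (ii) is the price of truthfulness. It accounts for the perturbation and for the points left uncovered when the algorithm stops early. It does not vanish as $n$ grows, and Theorem 4.2 shows that it cannot.

The second term is the usual cost of generalizing from $n$ samples. It is the only term left when the data is realizable.

The bound also shows why the budgets are personalized. One could instead cover a random sub-sample of $m$ agents. That gives a bound of order $m\varepsilon+p/m$, and choosing $m$ requires knowing $\varepsilon$. Estimating $\varepsilon$ from the reports would open a new route for manipulation. Graded budgets compete with every $m$ at once.

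The result extends to non-convex classes at the cost of a logarithm.

**Theorem 3.6.** *Suppose Assumption 3.4 holds, and the sets $\{(x,y):|g(x)-y|>R\}$, for $g\in\mathcal G$ and $R\ge0$, have VC dimension $v$. Then Theorem 3.5(ii) holds, with any tie-breaking allowed in Step 3, for $a=4(v+3)\log_2(2n+1)+1$.*

Infinite budgets give multiplicative guarantees that do not depend on the complexity of the class.

**Theorem 3.7.** *With all budgets infinite, Algorithm 1 has ratio $2$ for $L_\infty$. If $\mathcal G$ is closed under adding constants, it also has ratio $2^{q-2}n$ for $L_q$, for every $q\in[1,\infty)$.*

Both theorems are proved in Appendix A.3.

## 4 Lower Bounds

We compare PB-OP first with deterministic mechanisms, and then with all truthful mechanisms. The proofs are in Appendix B.

### 4.1 Improvements over Deterministic Mechanisms

With public features, a deterministic mechanism can minimize $L_1$ exactly. With private features, it cannot approximate $L_1$ within any factor.

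**Theorem 4.1.** *Consider the unbounded linear setting with $n\ge3$. No deterministic truthful mechanism has a finite ratio for any $L_q$, $q\in[1,\infty]$. Moreover, if agents pay $(f(x_i)-y_i)^2$ in Definition 2.2, then no randomized truthful mechanism has a finite ratio for $L_2$.*

The second statement shows that our positive results depend on the agents' cost function. The learner may use the squared loss, but the guarantee of Theorem 3.7 cannot be extended to agents who do.

### 4.2 Comparison to All Truthful Mechanisms

**Theorem 4.2.** *Consider any truthful mechanism in the bounded linear setting. Let $n\ge3$, $q\in[1,\infty)$ and $\varepsilon\in(0,1]$.*

*(i) Some dataset with $\mathrm{OPT}_q\le\varepsilon$ has expected loss at least $\frac13 4^{-q}\min\{n\varepsilon,\sqrt\varepsilon\}$.*

*(ii) Some distribution with $\mathrm{OPT}_q\le\varepsilon$ has expected risk at least $\max\{\frac134^{-q}\sqrt\varepsilon,\ \frac1{4n}\}$.*

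For fixed $d$ and $q$, Theorems 3.5 and 4.2 determine both minimax rates. The empirical loss is $\Theta(\min\{n\varepsilon,\sqrt\varepsilon\})$ and the risk is $\Theta(\sqrt\varepsilon+1/n)$. With public features, least absolute deviations has empirical $L_1$ loss exactly $\mathrm{OPT}_1$. On large datasets, private features therefore turn $\mathrm{OPT}$ into its square root.

**Theorem 4.3.** *In the unbounded linear setting with $n\ge3$:*

*(i) Every truthful mechanism has ratio at least $n/2-1$ for $L_1$, and at least $4^{-q}n/3$ for $L_q$ with $q<\infty$.*

*(ii) If $n\ge d+2$, every label-truthful mechanism has ratio at least $2-\frac4{d+3}$ for $L_\infty$.*

Thus the optimal ratio for $L_1$ lies in $[n/2-1,\ n/2]$ in every dimension. For $L_\infty$ in high dimension, making the features public gives almost no advantage.

## 5 Conclusion and Future Work

We showed that regression can be made truthful without payments and without verified features. PB-OP combines individual sensitivity budgets with one random shift of the intercept. Its risk has the optimal dependence on $\mathrm{OPT}$ and $n$, and it adapts to $\mathrm{OPT}$ without estimating it.

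Two gaps remain. The coefficient of $\sqrt{\mathrm{OPT}}$ is $O(\sqrt d)$ in our upper bound and constant in our lower bound. The exact ratio for $L_\infty$ in each fixed dimension is also open. It would be interesting to study settings in which only some coordinates of the features can be verified.

## A Proof of Main Results

### A.1 Full Proof of Theorem 3.3

Fix the order of the agents.

**Preliminaries: the algorithm minimizes $\Phi_D$.**

**Lemma A.1.** $R=\Phi_D(\bar g)=\min_{g\in\mathcal G}\Phi_D(g)$.

*Proof.* For $i<k$ we have $r_i(\bar g)\le R$. For $i\ge k$ we have $\tau_i\le\tau_k\le R$. Hence $\Phi_D(\bar g)\le R$.

Now take any $g\in\mathcal G$.

- If $k\ge2$, some $i<k$ has $r_i(g)\ge\rho_{k-1}$. Also $\tau_i\ge\tau_{k-1}\ge\rho_{k-1}$ by the choice of $k$. So $\Phi_D(g)\ge\rho_{k-1}$.
- If $k\le n$, some $i\le k$ has $r_i(g)\ge\rho_k>\tau_k$. Also $\tau_i\ge\tau_k$. So $\Phi_D(g)\ge\tau_k$.

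These bounds are trivial for $k=1$ and $k=n+1$ respectively. Thus $\Phi_D(g)\ge R$. ∎

**Implications for incentives.** Let $D'$ be an $i$-deviation, with outcome $(k',R',\bar g')$. The functions $r_j$ continue to refer to the true points. By (1), agent $i$ pays $C=\max\{R,r_i(\bar g)\}$ when truthful and $C'=\max\{R',r_i(\bar g')\}$ after lying.

Lemma A.1 applied to $D'$ gives $\min\{\tau_j,r_j(\bar g')\}\le R'$ for all $j\ne i$. Therefore
$$C'\ge\Phi_D(\bar g')\ge R.\tag{3}$$
There are three cases.

- If $i<k$, then $C=R$, and (3) gives $C'\ge C$.
- If $i>k$, the first $k$ reports are unchanged. So is the outcome, and $C'=C$.
- If $i=k$, the first $k-1$ reports are unchanged, so $k'\ge k$. The first paragraph of the proof of Lemma A.1 also gives $\Phi_{D'}(\bar g)\le R$, so $R'\le R$. Hence $r_j(\bar g')\le R$ for all $j<k$, and $\bar g'$ was feasible in Step 3 of the truthful run. It follows that $r_k(\bar g')\ge r_k(\bar g)$. Together with (3), this gives $C'\ge C$. ∎

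### A.2 Proof of Theorem 3.5

Call a point $(x,y)$ *uncovered* if $|\bar g(x)-y|>R$. We first bound the perturbation, and then the probability of being uncovered.

**Size of the perturbation.**

**Lemma A.2.** *For any $a>0$ and budgets $\tau_j=2(a/j)^{1/q}$, in both the fixed-dataset and i.i.d. settings,*
$$\mathbb E R^q\le\min\{n\varepsilon,\ 2^{1+q/2}\sqrt{a\varepsilon}\}.$$

*Proof.* Fix $g\in\mathcal G$ and $0\le m\le n$. Lemma A.1 gives
$$R^q\le\Phi_D(g)^q\le\tau_{m+1}^q+\sum_{j\le m}r_j(g)^q.$$
Taking expectations, and then the infimum over $g$, yields $\mathbb E R^q\le\tau_{m+1}^q+m\varepsilon$.

The choice $m=n$ gives $n\varepsilon$, which also settles the case $\varepsilon=0$. Otherwise let $s=\sqrt{2^qa/\varepsilon}$. If $s\ge n$, then $n\varepsilon\le s\varepsilon$. If $s<n$, the choice $m=\lfloor s\rfloor$ gives at most $2^qa/s+s\varepsilon=2s\varepsilon$. Finally, $2s\varepsilon=2^{1+q/2}\sqrt{a\varepsilon}$. ∎

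**Few points determine the outcome.** To *blank* position $j$ is to replace $r_j$ by the zero function, keeping all positions and budgets. Call $j<k$ *essential* if blanking it changes $(k,R,\bar g)$.

We use Helly's theorem: if finitely many convex sets in $\mathbb R^p$ have empty intersection, then so do some $p+1$ or fewer of them.

**Lemma A.3.** *At most $3p+2$ positions are essential.*

*Proof.* We may assume $k\ge2$. The convex sets $\{g\in\mathcal G:r_i(g)<\rho_{k-1}\}$, for $i<k$, have empty intersection. By Helly's theorem, some set $B_1$ of at most $p+1$ positions before $k$ satisfies $\min_g\max_{i\in B_1}r_i(g)=\rho_{k-1}$. If $k\le n$, choose $B_2\subseteq\{1,\dots,k\}$ in the same way for $\rho_k$. Otherwise let $B_2=\emptyset$.

Let $W$ be the set of $g\in\mathcal G$ for which $(r_k(g),\|g\|^2)$ is lexicographically smaller than $(r_k(\bar g),\|\bar g\|^2)$. It is convex because both coordinates are convex functions. Let $K_i=\{g\in\mathcal G:r_i(g)\le R\}$ for $i<k$.

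The sets $K_i$ all contain $\bar g$, and their intersection misses $W$. By Helly's theorem, there is a set $B_3$ of at most $p$ positions such that $W\cap\bigcap_{i\in B_3}K_i=\emptyset$.

Now blank a position $j<k$ outside $B_1\cup B_2\cup B_3$. No $\rho_l$ increases, so the algorithm does not stop earlier. The value $\rho_{k-1}$ is unchanged, as is $\rho_k$ if $k\le n$. Thus $k$ and $R$ are unchanged. In Step 3, $\bar g$ remains feasible and no member of $W$ becomes feasible. The lexicographic minimizer is unique by strict convexity of $\|\cdot\|^2$, so it is still $\bar g$. ∎

**Probability of being uncovered.** The next argument adapts the sampling lemma of Gärtner and Welzl [2001] to our stopping rule. In the i.i.d. setting, place a fresh test point at position $0$. Call position $t$ *unread* if $t=0$ or $t>k$.

**Lemma A.4.** *For every position $t$,*
$$\Pr[t\text{ is unread and uncovered}]\le(6p+6)\,\mathbb E\!\left[\frac{\mathbf 1\{t\text{ is unread}\}}{k}\right].$$

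*Proof.* Let $Z$ be the ordered sequence of points, which is exchangeable. Let $A$ be the event on the left. For $j\in\{1,\dots,n\}\setminus\{t\}$, let $A_j$ be the event that $A$ holds, $j<k$, and $j$ is not essential. Let $Z'$ be $Z$ with positions $j$ and $t$ exchanged, and let $(k',R',\bar g')$ be its outcome.

Suppose $A_j$ holds. Blanking $j$ in $Z$ gives the outcome $(k,R,\bar g)$, and this run does not use position $t$. So blanking $j$ in $Z'$ gives the same outcome.

Undoing the blank can only increase the values $\rho_l$. Hence $k'\le k$, and $t$ is unread in $Z'$. The first $j-1$ points of $Z$ and $Z'$ agree, so $k'\ge j$.

If $k'>j$, the point at position $j$ of $Z'$ is covered by $(\bar g',R')$. It is not covered by $(\bar g,R)$, so $j$ is essential in $Z'$. We have shown that
$$\frac{\mathbf 1_{A_j}}{k}\le\frac{\mathbf 1\{t\text{ is unread in }Z'\}\,\mathbf 1\{j=k'\text{ or }j\text{ is essential in }Z'\}}{k'}.$$

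Take expectations, use that $Z'$ has the law of $Z$, and sum over $j$. By Lemma A.3, at least $k-(3p+3)$ of the events $A_j$ hold whenever $A$ does. By the same lemma, at most $3p+3$ indices contribute on the right. Hence
$$\mathbb E\!\left[\mathbf 1_A\Big(1-\frac{3p+3}{k}\Big)\right]\le(3p+3)\,\mathbb E\!\left[\frac{\mathbf 1\{t\text{ is unread}\}}{k}\right].$$
Since $A$ implies that $t$ is unread, rearranging proves the lemma. ∎

**Combining the bounds.** For every real $e$,
$$\mathbb E_\sigma|e+\sigma R|^q\le\tfrac12\big(|e+R|+|e-R|\big)^q=2^{q-1}\max\{|e|,R\}^q.\tag{4}$$
Let $U$ be the uncovered fraction of $D$, or the uncovered mass under $P$. Residuals of $\bar g$ are at most $2$, so
$$\mathbb E L_q\le2^{q-1}\big(\mathbb E R^q+2^q\,\mathbb E U\big).\tag{5}$$
Also, whenever $k\le n$, we have $a/k=2^{-q}\tau_k^q\le2^{-q}R^q$.

For (i), all positions before $k$ are covered. Position $k$ contributes at most $\mathbf 1\{k\le n\}/n\le\mathbf 1\{k\le n\}/k$ to $U$. Averaging Lemma A.4 over $t=1,\dots,n$ gives
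$$\mathbb E U\le(6p+7)\,\mathbb E\big[\mathbf 1\{k\le n\}/k\big]\le2^{-q}\,\mathbb E R^q.$$

For (ii), Lemma A.4 with $t=0$ gives
$$\mathbb E U\le a\,\mathbb E[1/k]\le2^{-q}\,\mathbb E R^q+\frac a{n+1}.\tag{6}$$
Substituting these bounds into (5) and applying Lemma A.2 proves both claims. ∎

### A.3 Proof of Theorems 3.6 and 3.7

**Theorem 3.6.** We use the following bound of Blumer et al. [1989], combined with Sauer's lemma. Consider a family of sets of VC dimension $v$, and suppose $m\eta\ge8$. The probability that some set of mass greater than $\eta$ contains none of $m$ i.i.d. points is at most $2(2m+1)^v2^{-m\eta/2}$.

Let $b=2(v+3)\log_2(2n+1)\ge8$, and apply the bound with $\eta=b/m$ for each $m\le n$. The total failure probability is at most $2n/(2n+1)^3\le1/(n+1)$.

The uncovered set contains none of the first $k-1$ points. Outside the failure event, $U\le b/(k-1)\le2b/k$ when $k\ge2$, and $U\le2b/k$ is trivial when $k=1$. Since $k\le n+1$, we obtain
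$$\mathbb E U\le(2b+1)\,\mathbb E[1/k]=a\,\mathbb E[1/k].$$
So (6) holds, and (5) and Lemma A.2 finish the proof. ∎

**Theorem 3.7.** With infinite budgets, $k=n+1$ and $R=\mathrm{OPT}_\infty(D)$. Every point is covered, so $L_\infty(\hat f,D)\le2R$. By (4), $\mathbb E L_q(\hat f,D)\le2^{q-1}R^q$.

Suppose $\mathcal G$ is closed under adding constants. For any $g\in\mathcal G$, the largest and smallest signed residuals differ by at least $2R$, since otherwise a shift of $g$ would have maximum error below $R$. By convexity, $\sum_i r_i(g)^q\ge2R^q$. Hence $R^q\le\frac n2\mathrm{OPT}_q(D)$. ∎

## B Proof of Lower Bounds

We use a standard observation, as in Lu et al. [2010].

**Lemma B.1.** *Under a truthful mechanism, agents who share a true point cannot lower their expected cost by all reporting another point. The same holds for squared costs, and for label-truthfulness with lies about labels.*

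*Proof.* Change their reports one at a time. At each step, the switching agent's expected cost does not decrease, and all of these agents have the same cost function. ∎

Except in Appendix B.3, we place all features on one coordinate axis and treat predictors as lines.

### B.1 Proof of Theorems 4.2 and 4.3(i)

**The construction.** Fix $\delta\in(0,1]$ and $\eta\in(0,1/3]$. Put a fraction $\eta$ of the agents at $(\delta,\delta)$, a fraction $\eta$ at $(\delta,-\delta)$, and the rest at $(0,0)$.

Every line $f$ satisfies $|f(\delta)-\delta|+|f(\delta)+\delta|\ge2\delta$. So one of the two small groups has expected cost at least $\delta$. Assume it is the group at $(\delta,\delta)$; the other case follows by reversing signs.

Move this group to $(1,1)$, and let $f$ be the output on the new dataset. We have $f(\delta)-\delta=(1-\delta)f(0)+\delta(f(1)-1)$, so Lemma B.1 gives
$$\delta\le\mathbb E|f(\delta)-\delta|\le\mathbb E|f(0)|+\delta\,\mathbb E|f(1)-1|.\tag{7}$$
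Thus $\mathbb E|f(0)|\ge\delta/2$ or $\mathbb E|f(1)-1|\ge1/2$. Jensen's inequality, and the comparator $g(x)=x$, show that on the new dataset
$$\mathbb E L_q\ge2^{-q}\min\{\delta^q/3,\ \eta\},\qquad\mathrm{OPT}_q\le\eta(2\delta)^q.\tag{8}$$

**Theorem 4.2(i).** Let $\mu=\min\{n\varepsilon,\sqrt\varepsilon\}$. Choose
$$\delta=\mu^{1/q}/2,\qquad\eta=\max\{1,\lfloor n\sqrt\varepsilon/3\rfloor\}/n.$$
Then $\eta\le1/3$ and $\sqrt\varepsilon/6\le\eta\le\max\{1/n,\sqrt\varepsilon\}$. By (8), $\mathrm{OPT}_q\le\eta\mu\le\varepsilon$ and $\mathbb E L_q\ge4^{-q}\mu/3$.

**Theorem 4.2(ii).** Read the fractions as probabilities. Couple the samples before and after the move by moving every copy of the chosen point. Lemma B.1 applies to each realized sample, so (7) and (8) hold with the expectation also taken over the sample. The choices $\eta=\sqrt\varepsilon/3$ and $\delta=\varepsilon^{1/(2q)}/2$ give the first bound.

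For the second bound, consider the two realizable distributions that put mass $1/(2n)$ at $(1,1)$ or at $(1,-1)$, and the rest at $(0,0)$. With probability at least $1/2$, every sample is $(0,0)$. Since $|f(1)-1|^q+|f(1)+1|^q\ge2$, one of the two distributions has expected risk at least $1/(4n)$.

**Theorem 4.3(i).** Take $\eta=1/n$ and $\delta=1/(n-2)$. By (7), the expected total absolute error is at least
$$(n-2)\,\mathbb E|f(0)|+\mathbb E|f(1)-1|\ge(n-2)\delta.$$
The optimal total is at most $2\delta$, so the ratio is at least $n/2-1$.

For general $q$, restrict the mechanism to bounded reports and apply Theorem 4.2(i) with $\varepsilon=1/n^2$. Enlarging $\mathcal G$ to all affine functions can only lower $\mathrm{OPT}_q$. ∎

### B.2 Averaging over Symmetries

The remaining proofs take place in the unbounded linear setting. Let $\Gamma$ be the group of maps $(x,y)\mapsto(x,cy+h(x))$, where $c\ne0$ and $h$ is affine. It acts on predictors by $f\mapsto cf+h$.

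This group is solvable and therefore amenable. That is, there is a positive linear functional $\mathfrak m$ on the bounded functions on $\Gamma$ that satisfies $\mathfrak m(1)=1$ and is invariant under right translation.

For a mechanism $M$, put $M^\gamma(D)=\gamma^{-1}M(\gamma D)$. Each $\gamma$ multiplies all residuals by the same constant, so $M^\gamma$ has the same incentive properties and ratio as $M$. Define
$$\overline{\mathbb E}_D[\varphi]=\mathfrak m\big(\gamma\mapsto\mathbb E\,\varphi(M^\gamma(D))\big).$$

When $M$ has a finite ratio for $L_\infty$, we use this only for $\varphi$ of at most linear growth in the residuals on $D$. When it has a finite ratio for $L_2$, we allow quadratic growth. In both cases, the function being averaged is bounded.

Positivity and linearity transfer the incentive and ratio inequalities to $\overline{\mathbb E}$. Moreover, $M^\gamma(\gamma_0D)=\gamma_0M^{\gamma\gamma_0}(D)$, so
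$$\overline{\mathbb E}_{\gamma_0D}[\varphi(f)]=\overline{\mathbb E}_D[\varphi(\gamma_0f)].\tag{9}$$

### B.3 Proof of Theorem 4.3(ii)

Suppose the ratio is $\alpha\le2$. Let $\nu$ be the largest even integer that is at most $d+2$. By Lemma B.1, we may assume $n=\nu$, treating any extra agents as copies of the first.

Choose signs $a_1,\dots,a_\nu$ with sum zero. Take affinely independent $x_1,\dots,x_{\nu-1}$, and define $x_\nu$ by $\sum_ia_ix_i=0$. The prediction vectors of affine functions are then exactly the vectors $w$ with $\sum_ia_iw_i=0$.

For labels $y$, put $s=\sum_ia_iy_i$ and $e_i=a_i(y_i-f(x_i))$. Then $\sum_ie_i=s$ and $\mathrm{OPT}_\infty=|s|/\nu$. Any two label vectors with nonzero values $s$ and $s'$ are related by an element of $\Gamma$ with $c=s'/s$.

Fix $D$ with $s=\nu$. Let $D_i$ be $D$ with the label $y_i$ replaced by $y_i-a_i$, so that $D_i$ has $s=\nu-1$. If the truth is $D_i$, agent $i$ must not gain by reporting $y_i$. By (9), this says
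$$(1-1/\nu)\,\overline{\mathbb E}_D|e_i|\le\overline{\mathbb E}_D|e_i-1|.$$

On $D$, let $B=\max_i|e_i|$. Then $B\ge1$ and $\overline{\mathbb E}_DB\le\alpha$. Also,
$$|e_i-1|-|e_i|=1-2\min\{1,\max\{e_i,0\}\}\le1-2e_i/B.$$
Summing over $i$, and using $\sum_ie_i=\nu$ and $\sum_i|e_i|\le\nu B$, gives
$$0\le\overline{\mathbb E}_D\,[\nu-2\nu/B+B].$$

The inequality $1/B\ge2/\alpha-B/\alpha^2$ implies $\overline{\mathbb E}_D[1/B]\ge1/\alpha$. Hence $2\nu/\alpha\le\nu+\alpha\le\nu+2$. Since $\nu\ge d+1$,
$$\alpha\ge2-\frac4{\nu+2}\ge2-\frac4{d+3}.\qquad∎$$

### B.4 Proof of Theorem 4.1

A deterministic truthful mechanism is also truthful for squared costs. For fixed $n$, equivalence of norms turns a finite deterministic ratio for any $L_q$ into one for $L_2$. It therefore suffices to prove the second statement.

By Lemma B.1, we can merge the agents into three groups, which changes the ratio by a factor of at most $n$. So assume $n=3$ and that the ratio $\alpha$ is finite.

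**Lies about labels.** Take non-collinear points with distinct features $x=(x_1,x_2,x_3)$. Let $\ell_i$ be the line through the two points other than point $i$, and let $h_i=y_i-\ell_i(x_i)\neq0$. For a line $f$, define $p_i=(y_i-f(x_i))/h_i$.

Let $(a_1,a_2,a_3)=(x_2-x_3,\ x_3-x_1,\ x_1-x_2)$. Every line satisfies $\sum_ia_if(x_i)=0$, so $a_ih_i=\sum_ja_jy_j$ for each $i$. It follows that $\sum_ip_i=1$. Evaluating at the three features then shows that $f=\sum_ip_i\ell_i$.

The $p_i$ do not change when $\Gamma$ acts on both the data and $f$. Also, $\Gamma$ acts transitively on the non-collinear label vectors. By (9), the quantities
$$\pi_i(x)=\overline{\mathbb E}[p_i],\qquad Q_{ij}(x)=\overline{\mathbb E}[p_ip_j]$$
depend only on the features.

Consider reports with $h_i=1$, and suppose agent $i$'s true label exceeds her report by $t$, where $|t|<1$. Truthfulness gives
$$(1+t)^2Q_{ii}\le\overline{\mathbb E}(p_i+t)^2=Q_{ii}+2t\pi_i+t^2.$$
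Letting $t\to0$ from both sides yields $Q_{ii}=\pi_i$.

Since $\sum_jQ_{ij}=\pi_i$, we get $Q_{12}+Q_{13}=Q_{12}+Q_{23}=Q_{13}+Q_{23}=0$. All off-diagonal entries therefore vanish. Consequently $\pi$ is a probability vector, and for every point $(u,w)$,
$$\overline{\mathbb E}\,(w-f(u))^2=\sum_j\pi_j(x)\,(w-\ell_j(u))^2.\tag{10}$$

**Consequence of a finite ratio.** The line $\ell_i$ has total squared error $h_i^2$, while agent $j$ alone contributes $\pi_jh_j^2$. For $\{i,j,l\}=\{1,2,3\}$, this gives
$$\pi_j(x)\le\alpha\frac{h_i^2}{h_j^2}=\alpha\frac{(x_i-x_l)^2}{(x_j-x_l)^2}.\tag{11}$$

**Lies about features.** Fix agents 2 and 3 at $(x_2,0)$ and $(x_3,0)$, where without loss of generality $x_2<x_3$. Abbreviate $\pi_j(u)=\pi_j(u,x_2,x_3)$. Suppose agent 1 holds $(u,1)$ and reports $(u',1)$, with $u,u'\notin\{x_2,x_3\}$. By truthfulness and (10),
$$\pi_1(u)\le\pi_1(u')+\pi_2(u')\frac{(u'-u)^2}{(u'-x_3)^2}+\pi_3(u')\frac{(u'-u)^2}{(u'-x_2)^2}.\tag{12}$$

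Exchanging $u$ and $u'$ shows that, locally, $|\pi_1(u)-\pi_1(u')|=O(|u-u'|^2)$. So $\pi_1$ has derivative zero, and is constant on each of the three intervals of $\mathbb R\setminus\{x_2,x_3\}$. By (11), $\pi_1(u)\to0$ as $|u|\to\infty$. It therefore vanishes on both outer intervals.

For the middle interval, take $u=x_2+t$ and $u'=x_2-t$ in (12), with small $t>0$. The first term on the right is zero and the second is $O(t^2)$. The third equals $4\pi_3(u')$, which is at most $4\alpha t^2/(x_3-x_2)^2$ by (11). Letting $t\to0$ shows that $\pi_1$ vanishes on the middle interval too.

The same argument applies to agents 2 and 3. Hence $\pi_1=\pi_2=\pi_3=0$, contradicting $\sum_i\pi_i=1$. ∎
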